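# Integer Linear Programming Is Polynomial in the Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A\in\mathbb Z^{k\times n}$ have rank $k$, and let $V$ be the normalized volume of the convex hull of its columns and the origin. We prove that
$$\max\{c^\top x:\ Ax=b,\ x\in\mathbb Z^n_{\ge0}\}$$
can be solved deterministically in time polynomial in $V$ and the input size. Neither $k$ nor $n-k$ is bounded, and $b$ and $c$ are encoded in binary. The same holds for the canonical form. The consequences include:

- a bound of the form $2^{O(k)}\Delta^{O(1)}$ for $\Delta$-modular problems of codimension $k$, because $V\le(\pi e)^k\Delta^2$;
- for homogeneous $A$ of arbitrary codimension, an algorithm polynomial in $\Delta$ and the number of vertices of a nondegenerate dual LP.

The main tool is a structure theorem of independent interest: modulo a subspace of dimension $O(\log V)$, every column of $A$ is zero or equals a column of a prescribed base. The logarithmic bound is optimal.

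**Keywords:** integer programming, bounded subdeterminants, normalized volume, lattice polytopes, dynamic programming.

## 1 Introduction

We consider two forms of the integer linear programming (ILP) problem. In both, the data $A,b,c$ are integral, and $k$ is called the *codimension*.

**Definition 1.** For $A\in\mathbb Z^{k\times n}$ of rank $k$, the *problem in standard form* is
$$\max\{c^\top x:\ Ax=b,\ x\in\mathbb Z^n_{\ge0}\}.\tag{ILP-SF}$$

**Definition 2.** For $A\in\mathbb Z^{(n+k)\times n}$ of rank $n$, the *problem in canonical form* is
$$\max\{c^\top x:\ Ax\le b,\ x\in\mathbb Z^n\}.\tag{ILP-CF}$$

We write $\varphi$ for the input size and $\Delta_1$ for the largest absolute value of an entry of $A$. The largest absolute value of a rank-order minor is $\Delta$, and the greatest common divisor of these minors is $\Delta_{\gcd}$. Our parameter is the following.

**Definition 3.** The *volume* of a matrix $A\in\mathbb Z^{k\times n}$ of rank $k$ with columns $a_1,\dots,a_n$ is the positive integer
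$$V(A)=k!\cdot\operatorname{vol}\operatorname{conv}(0,a_1,\dots,a_n).$$
For ILP-SF put $V=V(A)$. For ILP-CF put $V=\Delta_{\gcd}\cdot V(A^\perp)$, where the rows of $A^\perp$ form a basis of the lattice $\{y\in\mathbb Z^{n+k}:y^\top A=0\}$. A matrix with no rows has volume $1$.

Papadimitriou [1] showed that ILP-SF is solvable in pseudo-polynomial time for fixed $k$. Eisenbrand & Weismantel [2] and Jansen & Rohwedder [3] reduced the cost to $(k\Delta_1)^{O(k)}$. Cherniavskii, Gribanov, Malyshev & Pardalos [4] replaced $\Delta_1$ by the invariant parameter $\Delta$, and solved both problems in
$$O(\log k)^{2k}\cdot\Delta^2/2^{\Omega(\sqrt{\log\Delta})}+2^{O(k)}\operatorname{poly}(\varphi)$$
operations. Gribanov et al. [5] then lowered the dependence on $k$ to $2^{O(k)}$.

The algorithm of [4] keeps one state for each lattice point of a parallelepiped adapted to the columns of $A$. Its cost is therefore governed by a volume. That volume is at least $2^k$ for every matrix, even the identity. This raises the question of whether the number of rows needs to appear in the bound at all, or whether the volume spanned by the columns themselves is enough. We show that it is enough.

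**Theorem 1.** *ILP-SF and ILP-CF can be solved by a deterministic algorithm in time $V^{O(1)}\cdot\operatorname{poly}(\varphi)$. The exponents are absolute constants.*

Theorem 1 is deduced from a slightly more general statement in Section 3. It rests on a description of matrices of small volume. A *base* of $A$ is the index set of $k$ linearly independent columns.

**Theorem 2.** *Let $A\in\mathbb Z^{k\times n}$ have rank $k$, and let $\mathcal B$ be any base. In polynomial time one can find a rational subspace $U$ with*
$$\dim U\le26\log_2V(A)$$
*such that every column of $A$ is congruent modulo $U$ to $0$ or to some $a_i$ with $i\in\mathcal B$.*

The closest earlier results that we know of are the Cayley decomposition theorems of Haase, Nill & Payne [6]; see also [7]. They project a lattice polytope onto a unimodular simplex, along a subspace whose dimension is bounded in terms of the degree of the $h^*$-polynomial. The kernel of such a projection has dimension at least that degree. For the configuration defined by the single relation $a_1+\dots+a_V=a_{V+1}+\dots+a_{2V}$, the degree is $V-1$. Theorem 2 achieves a logarithmic bound by allowing the projected base to have a few linear dependencies.

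### 1.1 Summary of the Results

Table 1 compares Theorem 1 with earlier bounds. To our knowledge, no bound polynomial in $V$ was known. Section 2.3 gives families with polynomial $V$ on which every other bound in the table is superpolynomial.

**Table 1.** Bounds for ILP-SF, with factors $\operatorname{poly}(\varphi)$ and lower-order savings omitted.

| Reference | Time | Remark |
|---|---|---|
| Jansen & Rohwedder [3] | $O(k)^k\Delta_1^{2k}$ | |
| Cherniavskii et al. [4] | $O(\log k)^{2k}\Delta^2$ | |
| Gribanov et al. [5] | $2^{O(k)}\Delta^2$ | |
| [8] | $2^{O(n-k)}$ | |
| Gribanov et al. [9] | $\nu^2\Delta^3$ | feasibility and counting; $\nu$ is the maximum number of primal vertices over all $b$ |
| Rohwedder [10] | $(qs\Delta_1)^{O(s)}$ | $q$ disjoint cardinality constraints with unary right-hand sides, and $s$ other rows |
| **this work** | $V^{O(1)}$ | |

Our exponent is large, and we have not tried to optimize it. For small $k$, the algorithms of [4, 5] remain faster.

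### 1.2 Lower Bounds

For $k=1$ we have $V\le2\Delta$. Hence, under SETH, no algorithm runs in time $V^{1-\varepsilon}\operatorname{poly}(\varphi)$ [3].

Always $\Delta\le V$, but $V$ cannot be replaced by $\Delta$ in Theorem 1 unless P = NP (see Remark 1). Theorem 1 also does not settle the complexity of ILP for fixed $\Delta$, since even totally unimodular matrices can have exponential volume.

Theorem 2 is tight up to the constant. Take $A=(I\ \ {-I})$ with base $I$, so that $V=2^k$. For every $i$, the space $U$ must contain a vector whose support contains $i$ and has size at most two. Thus $\dim U\ge k/2$.

### 1.3 Outline of the Proof

As in [2], we build an optimal solution one column at a time and keep the partial sums close to the segment $[0,b]$. The task is to confine the deviation to a window containing only $V^{O(1)}$ lattice points.

Theorem 2 splits the columns into $k+1$ classes. Differences of columns within a class lie in a common space of dimension $r=O(\log V)$. We let all classes advance at proportional speeds, as Rohwedder [10] does. In contrast to [10], the number of columns taken from each class is unknown.

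The deviation then has three parts.

1. Rounding the progress of each class contributes a half-open parallelepiped. It is not dilated, so it costs no factor exponential in $k$.
2. The unknown average column of each class contributes a Minkowski sum of $k+1$ polytopes. We control it by mixed volumes that are bounded in terms of $V$.
3. The order within the classes contributes a body of dimension $r$. A pigeonhole argument shows that it is dilated only by $O(\log V)$.

A coordinatewise estimate of the window would give a quasi-polynomial bound. The volume inequalities of Section 4 lose only factors $2^{O(\log V)}$.

### 1.4 Computational Model

Running times count bit operations. A finite Abelian group is given as a product of cyclic groups.

The algorithm does not need $V$ as input. Start with the simplex spanned by $0$ and a base, and insert the other columns one at a time, joining each to the boundary facets that it sees. Every triangulation in this process has at most $V$ maximal simplices. So $V$ can be computed in time $\operatorname{poly}(V,\varphi)$.

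## 2 Applications

### 2.1 Bounded Codimension

Lemma 3 below gives $V(A)\le(\pi e)^k\Delta^2$. The same bound on $V$ holds for ILP-CF, because $\Delta(A^\perp)=\Delta/\Delta_{\gcd}$ [11]. Thus Theorem 1 contains the bound $2^{O(k)}\Delta^{O(1)}\operatorname{poly}(\varphi)$. Up to the degree of the polynomial, it therefore contains the ILP bounds of [1–5].

### 2.2 Dual Vertices and Gomory's Asymptotic Algorithm

Call $A$ *homogeneous* if the all-ones vector lies in its row space.

**Corollary 1.** *Let $A$ be homogeneous. Suppose that, for some $c'$, the polyhedron $\{y:A^\top y\ge c'\}$ has $\nu^*$ vertices, each with exactly $k$ tight inequalities. Then ILP-SF is solvable for all $b$ and $c$ in time $\operatorname{poly}(\nu^*,\Delta,\varphi)$.*

*Proof.* The inner normal cones at the vertices tile $\operatorname{cone}(A)$, and each is generated by a base. By homogeneity, the corresponding simplices $\operatorname{conv}(0,A_{\mathcal B})$ tile $\operatorname{conv}(0,A)$. Summing over these bases,
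$$V=\sum_{\mathcal B}|\det A_{\mathcal B}|\le\nu^*\Delta.\qquad\square$$

This is a dual counterpart of the bound of [9], and it covers optimization with binary costs.

The displayed sum is also the total order of the groups in Gomory's asymptotic algorithm [12]. That algorithm solves the problem for almost all feasible right-hand sides; see [4, Section 2.2]. For homogeneous $A$, Theorem 1 handles *every* right-hand side in time polynomial in the total size of Gomory's tables.

**Remark 1.** Homogeneity cannot be dropped from Corollary 1 unless P = NP. Consider a bipartite graph with sides $L_1,L_2$ and $N$ vertices. It is NP-complete to decide whether it has an independent set with exactly $s\le N$ vertices on each side [13, GT24]. This is the feasibility problem for
$$x_u+x_v+y_{uv}=1\ \ (uv\text{ an edge}),\qquad x_v+y_v=1\ \ (v\text{ a vertex}),$$
$$\sum_{v\in L_1}x_v+(N+1)\sum_{v\in L_2}x_v+(N+1)^2y_0=s(N+2).$$
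The matrix is totally unimodular apart from one row, so $\Delta=N^{O(1)}$. Let $c'$ be $-1$ on $x$ and $0$ on $y$. The dual polyhedron is then the nonnegative orthant, with a single nondegenerate vertex.

### 2.3 Problems of Unbounded Codimension

Write $\Sigma(A)=\sum_{\mathcal B}|\det A_{\mathcal B}|$, where the sum is over all bases. Formula (1) of Section 4 gives the first three of the following rules. All matrices are assumed to have full row rank.

- **Direct sums.** The volume of a block-diagonal matrix is the product of the volumes of its blocks.
- **Cardinality constraints.** Partition the columns into $q$ sets with convex hulls $P_1,\dots,P_q$, and prescribe the sum of the variables in each set. The new volume is
$$\int_{\mathbb R^q_{\ge0}}e^{-\sum\xi_i}\operatorname{vol}\Bigl(\sum\xi_iP_i\Bigr)d\xi\le\binom{q+k-1}{k}V(A).$$
This recovers the bound of [10].
- **Upper bounds.** Adding the constraints $x+x'=u$ gives a matrix of volume $\Sigma(A)\le\det(AA^\top)$.
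- **Side constraints.** A new row with entries in $[-w,w]$ multiplies the volume by at most $2w(k+1)$, since the new polytope lies in a prism over the old one.

For example, let $C$ be any matrix with $\lceil\log_2m\rceil$ rows and $\Delta(C)=m^{O(1)}$. One choice is the incidence matrix of a complete 3-uniform hypergraph. Form the direct sum of $C$ and $(I_m\ I_m)$, and append a constant number of arbitrary rows with entries bounded by $m^{O(1)}$. Then $V=m^{O(1)}$. However, $k$ and $n-k$ are $\Omega(m)$, the number of primal vertices can be exponential, and the bound of [10] is $m^{\Theta(\log m)}$.

### 2.4 Toric Ideals

Suppose that $A$ is homogeneous and its columns generate $\mathbb Z^k$. Then $V$ is the degree of the associated projective toric variety [14, Theorem 4.16]. Fix a rational weight order with lexicographic tie-breaking. The normal form of a monomial modulo the toric ideal is the solution of an instance of ILP-SF. It can therefore be computed in time polynomial in the degree of the variety and the input size.

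This holds even when all Gröbner bases are exponentially large. The Lawrence lifting of the row $(1,\dots,1,m)$ with $2m$ ones has degree $3m$. Each of its Gröbner bases has at least $\binom{2m}{m}$ elements, by [14, Theorem 7.1].

## 3 The Generalized Problem and the Proof of Theorem 1

Following [4, 11], we treat both forms at once by adding a group constraint.

**Definition 4.** Let $A\in\mathbb Z^{k\times n}$ have rank $k$, and let $g_0,\dots,g_n$ belong to an Abelian group $\mathcal G$ of finite order $\gamma$. The *generalized problem* is
$$\max\Bigl\{c^\top x:\ Ax=b,\ \sum_{j=1}^nx_jg_j=g_0,\ x\in\mathbb Z_{\ge0}^n\Bigr\}.\tag{Gen-ILP}$$

**Theorem 3.** *Gen-ILP can be solved deterministically in time $(\gamma V(A))^{O(1)}\operatorname{poly}(\varphi)$.*

Theorem 3 is proved in Section 6.

*Proof of Theorem 1.* ILP-SF is the case $\gamma=1$.

For ILP-CF we use the reduction of [11]. The Smith normal form gives, in polynomial time, an isomorphism
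$$\mathbb Z^{n+k}/A\mathbb Z^n\cong\mathbb Z^k\oplus\mathcal G,\qquad|\mathcal G|=\Delta_{\gcd},$$
whose first component is given by a matrix $A^\perp$ as in Definition 3. The slack vectors $b-Ax$ of feasible points are exactly the nonnegative integer vectors with the same image as $b$. Since $A$ has full column rank, $c^\top x$ is a rational affine function of the slack vector. After clearing denominators, we obtain an instance of Gen-ILP with $\gamma V(A^\perp)=V$. $\square$

## 4 Volume Inequalities

### 4.1 Preliminaries from Convex Geometry

Unless stated otherwise, volume in a rational subspace is normalized so that the lattice points of that subspace have covolume $1$. A point has zero-dimensional volume $1$. For a finite subset $X$ of a lattice, we define $V(X)$ as in Definition 3, working inside $\operatorname{span}X$.

Let $\|w\|_X$ be the least sum of coefficients in a representation of $w$ as a nonnegative combination of $X$. It is $+\infty$ outside $\operatorname{cone}X$. Its sublevel sets are the dilates of $\operatorname{conv}(0,X)$, so
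$$V(X)=\int_{\operatorname{span}X}e^{-\|w\|_X}\,dw.\tag{1}$$

The *homogenization* of $A$ is
$$\widehat A=\begin{pmatrix}1&\mathbf 1^\top\\0&A\end{pmatrix}.$$
The formula for the volume of a pyramid gives $V(\widehat A)=V(A)$.

We use four classical facts. The first three can be found in [15], and the fourth in [16, Chapter 9].

- **Blaschke–Santaló inequality.** Let $\omega_m$ be the volume of the Euclidean unit ball. An origin-symmetric convex body $K\subset\mathbb R^m$ and its polar satisfy
$$m!\operatorname{vol}K\cdot\operatorname{vol}K^\circ\le m!\,\omega_m^2\le(2\pi)^m.\tag{2}$$
- **John's theorem.** Suppose that the unit ball is the ellipsoid of least volume containing a finite set $\pm X\subset\mathbb R^m$. Then $\sum_{x\in X}\theta_xxx^\top=I$ for some $\theta_x\ge0$ with $\sum\theta_x=m$.
- **Minkowski's theorem.** For polytopes $D_i\subset\mathbb R^m$ and $\xi_i\ge0$, the volume of $\sum\xi_iD_i$ is a homogeneous polynomial of degree $m$ in $\xi$ with nonnegative coefficients.
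- **Zonotopes (Shephard, Stanley).** If $Q\in\mathbb R^{m\times N}$ has rank $m$, then $Q[0,1]^N$ is tiled by translates of the parallelepipeds $Q_{\mathcal B}[0,1]^m$, one for each base. Its volume is thus $\Sigma(Q)$. If $Q$ is integral, of any rank, then the number of integer points in $Q[0,1]^N$ is the sum of the volumes of the parallelepipeds spanned by all linearly independent sets of columns.

### 4.2 Three Inequalities

**Lemma 1.** *Let $T\subseteq X$ be finite subsets of a lattice $\Lambda$. Let $\psi$ be the quotient map by $\operatorname{span}T$, and equip the quotient with the lattice $\psi(\Lambda)$. Then*
$$V(X)\ge V(T)\cdot V(\psi X).$$
*In particular, both factors are at most $V(X)$. Moreover, if $T$ has more than $\dim\operatorname{span}T$ distinct nonzero elements, then $V(T)\ge2$.*

*Proof.* We may assume that $X$ spans the whole space. Each $y\in\operatorname{cone}(\psi X)$ has a preimage $w$ with $\|w\|_X\le\|y\|_{\psi X}$. For $u\in\operatorname{span}T$,
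$$\|w+u\|_X\le\|y\|_{\psi X}+\|u\|_T.$$
Integrating over $u$ and then over $y$ in (1) proves the inequality.

If $V(T)=1$, then $\operatorname{conv}(0,T)$ is a unimodular simplex. Its only lattice points are its vertices, which proves the last claim. $\square$

Trivially $V(A)\le\Sigma(A)$. The next lemma reverses this inequality, with a loss that depends only on $n-k$.

**Lemma 2.** *If $A\in\mathbb Z^{k\times n}$ has rank $k$, then $\Sigma(A)\le(2\pi)^{n-k}V(A)$.*

*Proof.* Put $m=n-k$. The case $m=0$ is clear. Homogenization preserves $m$ and $V$ and does not decrease $\Sigma$. So we may assume that the first row of $A$ is $\mathbf 1^\top$. Then (1) reads $V(A)=\int_{\operatorname{cone}A}e^{-w_1}dw$.

Choose real matrices $L$ and $N$ such that $AL=I$, the $m$ columns of $N$ span $\ker A$, and $|\det(L\ N)|=1$. The matrix $A$ consists of the first $k$ rows of $(L\ N)^{-1}$. By Jacobi's identity, complementary maximal minors of $A$ and $N$ have equal absolute values. Hence the zonotope $Z=N^\top[-\frac12,\frac12]^n$ has volume $\Sigma(A)$. Its polar is $Z^\circ=\{y:\|Ny\|_1\le2\}$.

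Let $F(w)=\operatorname{vol}\{y\in\mathbb R^m:Lw+Ny\ge0\}$. This function vanishes outside $\operatorname{cone}A$. The substitution $\xi=Lw+Ny$ gives
$$\int e^{-w_1}F(w)\,dw=\int_{\xi\ge0}e^{-\sum\xi_j}\,d\xi=1.$$
The same substitution gives
$$\int e^{-w_1}F(w)^2dw=\int_{\xi\ge0}e^{-\sum\xi_j}\operatorname{vol}\{y:\xi+Ny\ge0\}\,d\xi=\int e^{-\sum_j\max(0,-(Ny)_j)}dy.$$
Since $\mathbf 1^\top Ny=0$, the last exponent equals $-\|Ny\|_1/2$. So the last integral is $m!\operatorname{vol}Z^\circ$. By the Cauchy–Schwarz inequality and (2),
$$1\le V(A)\cdot m!\operatorname{vol}Z^\circ\le V(A)\,(2\pi)^m/\Sigma(A).\qquad\square$$

**Lemma 3.** *Let the finite set $X\subset\mathbb Z^m$ span $\mathbb R^m$, and let $\delta$ bound the absolute determinant of any $m$ of its vectors. Then $K=\operatorname{conv}(\pm X)$ satisfies*
$$m!\operatorname{vol}K\le(\pi e)^m\delta^2.$$

*Proof.* Apply a linear map that turns the least-volume ellipsoid containing $K$ into the unit ball. Let $|\cdot|$ denote Euclidean volume in the new coordinates, and let $\lambda$ be the covolume of the image lattice. As in [5, Lemma 19], John's theorem and the Cauchy–Binet formula give
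$$1=\sum_{S\subseteq X,\ |S|=m}\det(S)^2\prod_{x\in S}\theta_x\le(\delta\lambda)^2\frac{m^m}{m!}\le e^m\delta^2\lambda^2.$$

Every point $y$ of the Voronoi cell of the lattice satisfies $|\langle x,y\rangle|\le\|x\|_2^2/2\le1/2$ for all $x\in X$. Thus $K^\circ$ contains twice this cell, and $|K^\circ|\ge2^m\lambda$. By (2),
$$m!\operatorname{vol}K=\frac{m!\,|K|}{\lambda}\le\frac{\pi^m}{\lambda^2}\le(\pi e)^m\delta^2.\qquad\square$$

## 5 Matrices of Small Volume

*Proof of Theorem 2.* Put $V=V(A)$ and $M=A_{\mathcal B}^{-1}A$. The rows of $M$ are indexed by $\mathcal B$. We construct $U$ in two greedy phases.

**Phase 1: making the columns sparse.** We maintain a set $J$ of nonbasic columns and pairwise disjoint sets $I_1,\dots,I_{13}\subseteq\mathcal B$. Each $M_{I_lJ}$ is square and nonsingular. Initially all these sets are empty. Write $I=\bigcup_lI_l$. For $j\notin\mathcal B\cup J$, define the residuals
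$$h_j^l=M_{*j}-M_{*J}M_{I_lJ}^{-1}M_{I_lj},\qquad l=1,\dots,13.$$

Suppose that, for some $j$, each of the 13 residuals has at least 13 nonzero entries outside $I$. Choose distinct rows $i_1,\dots,i_{13}\notin I$ with $(h_j^l)_{i_l}\ne0$. Add $j$ to $J$ and $i_l$ to $I_l$. The enlarged matrices are nonsingular, because the entries $(h_j^l)_{i_l}$ are their Schur complements. Repeat this step as long as possible.

At termination, put $U=\operatorname{span}\{a_i:i\in I\cup J\}$. For every column $j$ there is a set $S_j\subseteq\mathcal B$ with
$$|S_j|\le12,\qquad a_j\in U+\operatorname{span}\{a_i:i\in S_j\}.\tag{3}$$
For $j\in\mathcal B\cup J$ this is trivial. For any other $j$, take a residual with at most 12 nonzero entries outside $I$ and multiply it by $A_{\mathcal B}$.

We now bound $m=|J|$. The rows of $M_{*J}$ contain 13 disjoint bases of $\mathbb R^m$. So any $t$ independent rows can be extended by a further independent row in at least $13(m-t)$ ways. Counting ordered bases and dividing by $m!$, we find at least $13^m$ row sets $I'$ for which $M_{I'J}$ is square and nonsingular. Each gives a different base $(\mathcal B\setminus I')\cup J$. By Lemma 2,
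$$13^m\le\Sigma(A_{\mathcal B\cup J})\le(2\pi)^mV.$$
Since $13>4\pi$, we get $m\le\log_2V$. Hence $\dim U\le14\log_2V$ after Phase 1.

**Phase 2: removing the remaining exceptions.** Let $\psi$ be the quotient map by the current $U$. Suppose that some $\psi a_j$ is nonzero and differs from all $\psi a_i$ with $i\in\mathcal B$.

By (3), $\psi a_j$ lies in the span of the vectors $\psi a_i$, $i\in S_j$. So the set $T=\{\psi a_i:i\in S_j\cup\{j\}\}$ has more distinct nonzero elements than the dimension of its span. Lemma 1 gives $V(T)\ge2$.

Add the vectors $a_i$, $i\in S_j$, to $U$. This preserves (3) and raises $\dim U$ by at most 12. By Lemma 1, it divides $V(\psi A)$ by at least 2.

The space $U$ is always spanned by columns. Thus $V(\psi A)\le V$ at the start of the phase, again by Lemma 1. The phase therefore ends after at most $\log_2V$ steps. At that point $U$ has the required property, and $\dim U\le26\log_2V$.

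Each phase has at most $k$ steps and uses only linear algebra on $A$, so the running time is polynomial. $\square$

## 6 Proof of Theorem 3

Put $V=V(A)$. We first normalize the instance and describe the dynamic program. We then estimate its number of states, and finally derive the running time.

### 6.1 Normalizing the Instance

Solve the LP relaxation, which omits both integrality and the group constraint. If it is infeasible, so is Gen-ILP.

If it is unbounded, it has an improving integer ray. The $\gamma$-th multiple of this ray respects the group constraint. So Gen-ILP is unbounded whenever it is feasible, and it suffices to solve it with $c=0$.

We may thus assume that the relaxation has an optimal solution $x^*$. The next lemma is the proximity argument of Cook, Gerards, Schrijver & Tardos [17], with the group taken into account.

**Lemma 4.** *If Gen-ILP is feasible, it has an optimal solution $z$ with $\|z-x^*\|_\infty\le n\gamma V$.*

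*Proof.* Take an optimal $z$ closest to $x^*$ in the $\ell_1$-norm. Write $z-x^*=\sum\lambda_lq^l$ with $\lambda_l\ge0$. Here the $q^l$ are at most $n$ integer circuits of $A$, each sign-compatible with $z-x^*$. By Cramer's rule, we may take $\|q^l\|_\infty\le\Delta\le V$.

Suppose that some $\lambda_l\ge\gamma$. Then $x^*+\gamma q^l$ is feasible for the relaxation, so $c^\top q^l\le0$. Hence $z-\gamma q^l$ is an optimal solution of Gen-ILP closer to $x^*$, a contradiction. $\square$

Subtract $\max(0,\lceil x_j^*\rceil-n\gamma V)$ from each variable $x_j$, and require the shifted variables to be nonnegative. An optimal solution survives, and its coordinate sum is now at most
$$R=2n^2\gamma V.$$
Add a slack variable with zero cost and zero group element, and require all variables to sum to $R$. This replaces $A$ by $\widehat A$, which has the same volume.

Apply Theorem 2 to the original matrix. Its base, together with the slack column, is a base of $\widehat A$. The slack column represents the columns that are congruent to $0$.

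From now on, $A$ denotes the homogenized matrix, with $d=k+1$ rows, and $b$ denotes the new right-hand side. Renumber the columns so that the base is $\mathcal B=\{1,\dots,d\}$. We have reached the following situation.

- The first row of $A$ is $\mathbf 1^\top$, and $b_1=R$.
- The columns are partitioned into classes $E_1,\dots,E_d$ with $i\in E_i$.
- The vectors $u_j=a_j-a_i$, for $j\in E_i$, span a space of dimension $r\le26\log_2V$. We now denote this space by $U$.

Define two kinds of polytopes in $U$:
$$D_i=\operatorname{conv}\{u_j:j\in E_i\},\qquad K=\operatorname{conv}\{\pm u_j:\text{all }j\}.$$
Note that $0\in D_i\subseteq K$.

We will use the following observation twice. If $s$ linearly independent vectors are each a difference of two columns of $A$, then
$$\text{their parallelepiped has volume at most }2^sV.\tag{4}$$
Indeed, complete them by columns of $A$ to a nonsingular integer matrix. Its determinant is an integer multiple of the volume in question. By multilinearity, its absolute value is at most $2^s\Delta(A)\le2^sV$.

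### 6.2 The Dynamic Program

The normalized problem has finitely many feasible points. Call a vertex of their convex hull an *extreme solution*. If the problem is feasible, some extreme solution is optimal. Put
$$p=5r+\lceil3\log_2(\gamma V)\rceil.$$

The first lemma shows that an extreme solution uses at most one column in all but a few classes. It adapts the pigeonhole argument of Eisenbrand & Shmonin [18].

**Lemma 5.** *Let $z$ be an extreme solution, and let $s_i=|E_i\cap\operatorname{supp}z|$. Then $\sum_i\lfloor s_i/2\rfloor\le p$.*

*Proof.* Let $q=\sum_i\lfloor s_i/2\rfloor$. Choose $q$ disjoint pairs $(j_l,j_l')$ in the support of $z$, each lying within one class. Consider the elements
$$(a_{j_l}-a_{j'_l},\ g_{j_l}-g_{j'_l})\in(U\cap\mathbb Z^d)\times\mathcal G.$$
Their $2^q$ subset sums are distinct. Otherwise there would be a nonzero vector $y$ with entries in $\{0,\pm1\}$ such that both $z+y$ and $z-y$ are feasible.

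The first components of these sums are integer points of a zonotope with $q$ generators and dimension at most $r$. By the formula for the number of such points and by (4),
$$2^q\le\gamma V\sum_{s\le r}\binom qs2^s\le\gamma V\,4^r\sum_{s}\binom qs2^{-s}=\gamma V\,4^r(3/2)^q.$$
Since $\log_2(4/3)>2/5$, it follows that $q\le p$. $\square$

Put $\varepsilon_i=(R+1)^{-i}$ for $i=1,\dots,d$. These numbers only serve to break ties. Define a set of *times* and a *window*:
$$\mathcal T=\Bigl\{\frac{h-\varepsilon_i}{m}:\ h,m\in\mathbb Z,\ 1\le h\le m\le R,\ 1\le i\le d\Bigr\},$$
$$W=A_{\mathcal B}[0,1)^d+\sum_{i=1}^dD_i+(6p+1)K.$$
Call $w\in\mathbb Z^d$ *admissible* if $w=0$, or if $tb+A_{\mathcal B}\varepsilon-w\in W$ for some $t\in\mathcal T$.

**Lemma 6.** *Every extreme solution $z$ can be built from $0$ by adding unit vectors, in such a way that $Ax$ is admissible for every partial sum $x$.*

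*Proof.* Let $m_i=\sum_{j\in E_i}z_j$, so that $m_i\le R$. If $m_i>0$, put $\bar u_i=\frac1{m_i}\sum_{j\in E_i}z_ju_j$. Otherwise put $\bar u_i=0$. In both cases $\bar u_i\in D_i$, and
$$b=\sum_im_i(a_i+\bar u_i).$$

*The order within a class.* For $j\in E_i$, label the $z_j$ copies of column $j$ by $1/z_j,2/z_j,\dots,1$. Sort all copies in the class by label, breaking ties arbitrarily.

Consider a prefix of length $\mu\ge1$ with last label $\sigma$. Suppose that it contains $y_j$ copies of column $j$. Then $|y_j-\sigma z_j|\le1$ on the support of $z$ in $E_i$, and hence $|\mu-\sigma m_i|\le s_i$. It follows that
$$\sum_{j\in E_i}\Bigl|y_j-\frac{\mu}{m_i}z_j\Bigr|\le2s_i.$$
The left-hand side is zero if $s_i=1$, and $2s_i\le6\lfloor s_i/2\rfloor$ if $s_i\ge2$. Therefore
$$\sum_{j\in E_i}y_ja_j-\mu(a_i+\bar u_i)=\sum_{j\in E_i}\Bigl(y_j-\frac\mu{m_i}z_j\Bigr)u_j\in6\lfloor s_i/2\rfloor K.\tag{5}$$

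*Merging the classes.* Schedule the $h$-th copy of class $i$ at time $(h-\varepsilon_i)/m_i\in\mathcal T$.

No two of these times coincide. A coincidence between nonempty classes $i<i'$ would make $\varepsilon_im_{i'}-\varepsilon_{i'}m_i$ an integer. But this number lies strictly between $0$ and $1$.

Let $x$ be the partial sum just after the step at time $t$. Class $i$ has then contributed $\mu_i=\lfloor tm_i+\varepsilon_i\rfloor$ copies. This is also true when $m_i=0$. Put $f_i=tm_i+\varepsilon_i-\mu_i\in[0,1)$. By (5) and Lemma 5,
$$Ax=\sum_i\mu_i(a_i+\bar u_i)+v\quad\text{for some }v\in6pK.$$
Consequently,
$$tb+A_{\mathcal B}\varepsilon-Ax=\sum_if_ia_i+\sum_if_i\bar u_i-\Bigl(v+\sum_i\varepsilon_i\bar u_i\Bigr).$$
We have $f_i\bar u_i\in D_i$ and $\sum_i\varepsilon_i\le1$. So the right-hand side lies in $W$. $\square$

Now form a directed graph on the pairs $(w,g)$, where $w$ is admissible and $g\in\mathcal G$. It has an arc of weight $c_j$ from $(w,g)$ to $(w+a_j,g+g_j)$ whenever both pairs are vertices.

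The graph is acyclic, because every arc increases $w_1$ by one. Every path from $(0,0)$ to $(b,g_0)$ gives a feasible solution whose value is the weight of the path. By Lemma 6, every extreme solution arises in this way. So it suffices to find a longest such path, or to report that none exists.

### 6.3 Estimating the Number of States

**Lemma 7.** *Every translate of $W$ contains at most $2^{O(r+p+1)}V^4$ integer points.*

*Proof.* We cover $W$ by translates of one half-open zonotope, and then count the integer points in each translate.

Choose $\mathcal B'\subseteq\mathcal B$ such that the $a_i$, $i\in\mathcal B'$, form a basis of $\mathbb R^d/U$. Then $|\mathcal B\setminus\mathcal B'|=r$. Since $D_i\subseteq K$,
$$W\subseteq A_{\mathcal B}[0,1)^d+X+Y,\qquad X=\sum_{i\in\mathcal B'}D_i,\qquad Y=(6p+1+r)K.\tag{6}$$

Let $U'=\operatorname{span}X$ and $r'=\dim U'$. Choose $J'\subseteq\bigcup_{i\in\mathcal B'}E_i$ such that the $u_j$, $j\in J'$, form a basis of $U'$. Extend $J'$ to a set $J$ such that the $u_j$, $j\in J$, form a basis of $U$. The set $J$ is disjoint from $\mathcal B$, because $u_i=0$ for $i\in\mathcal B$. Put
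$$\Pi'=\sum_{j\in J'}[0,1)u_j\ \subseteq\ \Pi=\sum_{j\in J}[0,1)u_j.$$

We use a standard covering estimate. Tile $U$ by translates of $\Pi$, and shift the tiling uniformly at random. The expected number of tiles meeting a polytope $C\subset U$ is $\operatorname{vol}(C+\Pi)/\operatorname{vol}\Pi$, since the closure of $\Pi$ is centrally symmetric. As $\operatorname{vol}\Pi\ge1$, the polytope $C$ can be covered by at most $\operatorname{vol}(C+\Pi)$ translates of $\Pi$. The same holds for $\Pi'$ in $U'$.

**Step 1: covering $Y$.** We have $Y+\Pi\subseteq\lambda K$, where $\lambda=6p+1+2r$. By (4), Lemma 3 applies in the lattice $U\cap\mathbb Z^d$ with $\delta=2^rV$. Hence
$$\operatorname{vol}(Y+\Pi)\le\frac{\lambda^r}{r!}(\pi e)^r4^rV^2\le e^\lambda(4\pi e)^rV^2.\tag{7}$$

**Step 2: covering $X$.** By Minkowski's theorem in $U'$,
$$\operatorname{vol}\Bigl(\sum_{i\in\mathcal B'}\xi_iD_i\Bigr)=\sum_{|\beta|=r'}\kappa_\beta\,\xi^\beta,\qquad\kappa_\beta\ge0.$$

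Let $T$ be the set of columns in the classes $E_i$, $i\in\mathcal B'$. The cone of $T$ consists of the points
$$\sum_{i\in\mathcal B'}\xi_ia_i+v,\qquad\xi\ge0,\quad v\in\sum_{i\in\mathcal B'}\xi_iD_i.$$
At such a point, $\|\cdot\|_T$ equals the first coordinate, which is $\sum\xi_i$.

By the choice of $\mathcal B'$, the map $(\xi,v)\mapsto\sum\xi_ia_i+v$ is a linear isomorphism from $\mathbb R^{\mathcal B'}\times U'$ onto $\operatorname{span}T$. It sends lattice points to lattice points, so its Jacobian is at least $1$ in absolute value. Lemma 1 and (1) now give
$$V\ge V(T)\ge\int_{\xi\ge0}e^{-\sum\xi_i}\sum_\beta\kappa_\beta\,\xi^\beta\,d\xi=\sum_\beta\kappa_\beta\prod_i\beta_i!.$$

Let $\alpha_i=|J'\cap E_i|$, so that $\sum\alpha_i=r'$. Then $X+\Pi'\subseteq\sum_{i\in\mathcal B'}(1+\alpha_i)D_i$. We also have
$$(1+\alpha_i)^{\beta_i}\le2^{\beta_i}e^{\alpha_i}\beta_i!.$$
This is clear for $\alpha_i=0$. Otherwise it follows from $1+\alpha_i\le2\alpha_i$ and $\alpha_i^{\beta_i}/\beta_i!\le e^{\alpha_i}$. Thus
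$$\operatorname{vol}(X+\Pi')\le(2e)^{r'}\sum_\beta\kappa_\beta\prod_i\beta_i!\le(2e)^rV.\tag{8}$$

**Step 3: counting in one piece.** Since $\Pi'+\Pi\subseteq2\Pi$, inclusion (6) and Steps 1 and 2 cover $W$ by translates of
$$Z=A_{\mathcal B}[0,1)^d+2\Pi=Q[0,1)^{d+r},$$
where $Q$ is an integer matrix of rank $d$. The number of translates is at most the product of the bounds (7) and (8).

We claim that every translate $v+Z$ contains at most $\operatorname{vol}Z$ integer points. Write each of these finitely many points as $v+Qf$ with $f\in[0,1)^{d+r}$. For every sufficiently small positive vector $\eta$, they all lie in $v-Q\eta+\overline Z$, where $\overline Z$ is the closure of $Z$. The vectors $v-Q\eta$ fill an open subset of $\mathbb R^d$.

On the other hand, almost every translate of $\overline Z$ contains exactly $\Sigma(Q)=\operatorname{vol}Z$ integer points. Indeed, $\overline Z$ is tiled by parallelepipeds with integer edge vectors, and a generic translate of each contains as many integer points as its volume. This proves the claim.

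It remains to bound $\operatorname{vol}Z$. For $j\in E_i$ we have $[0,2u_j]\subseteq[0,2a_j]+[0,-2a_i]$. So $Z$ lies in a translate of
$$\sum_{i\in\mathcal B}\bigl(1+2|J\cap E_i|\bigr)[0,a_i]+\sum_{j\in J}2[0,a_j].$$
All dilation factors here are at least $1$, and their product is at most $3^r2^r$. The matrix $A_{\mathcal B\cup J}$ has $d+r$ columns, so Lemma 2 gives
$$\operatorname{vol}Z\le6^r\,\Sigma(A_{\mathcal B\cup J})\le(12\pi)^rV.\tag{9}$$
Multiplying (7), (8) and (9) proves the lemma. $\square$

### 6.4 The Running Time

We have $r=O(\log V)$, $p=O(\log(\gamma V))$ and $|\mathcal T|\le dR^2$. By Lemma 7, the graph of Section 6.2 has at most
$$\gamma\Bigl(1+dR^2\cdot2^{O(r+p+1)}V^4\Bigr)=(\gamma V)^{O(1)}\operatorname{poly}(n)$$
vertices.

The covering in Lemma 7 is needed only for the analysis. The algorithm explores the graph from $(0,0)$ and tests each candidate successor for admissibility. For a fixed $t\in\mathcal T$, membership in $W$ is the feasibility of a linear system of size $\operatorname{poly}(\varphi,\log(\gamma V))$. Its variables are the coordinates $f\in[0,1)^d$ and the coefficients of convex combinations describing points of the $D_i$ and of $K$. The strict inequalities $f_i<1$ are handled by maximizing a common slack.

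Thus the reachable part of the graph can be constructed, and a longest path found, in time $(\gamma V)^{O(1)}\operatorname{poly}(\varphi)$. Computing $V$, solving the relaxation and applying Theorem 2 fit within the same bound. This proves Theorem 3. $\square$

## References

1. C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28 (1981).
2. F. Eisenbrand, R. Weismantel. Proximity results and faster algorithms for integer programming using the Steinitz lemma. *ACM Trans. Algorithms* 16 (2019).
3. K. Jansen, L. Rohwedder. On integer programming, discrepancy, and convolution. *Math. Oper. Res.* 48 (2023).
4. M. Cherniavskii, D. Gribanov, D. Malyshev, P. Pardalos. Delta-modular ILP problems of bounded codimension, discrepancy, and convolution. arXiv:2405.17001.
5. D. Gribanov, T. Khayaleyev, M. Cherniavskii, M. Klimenko, D. Malyshev, S. Moiseev. Algorithms for standard-form ILP problems via Komlós' discrepancy setting (refined $2^{O(k)}$-analysis). arXiv:2604.09806.
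6. C. Haase, B. Nill, S. Payne. Cayley decompositions of lattice polytopes and upper bounds for $h^*$-polynomials. arXiv:0804.3667.
7. *A proof of the Cayley lattice polytope conjecture.* arXiv:2612.28834.
8. *Integer programming in deterministic singly exponential time.* arXiv:2612.22721.
9. D. Gribanov, I. Shumilov, D. Malyshev, N. Zolotykh. Faster algorithms for sparse ILP and hypergraph multi-packing/multi-cover problems. arXiv:2201.08988.
10. L. Rohwedder. ETH-tight FPT algorithm for makespan minimization on uniform machines. arXiv:2501.04859.
11. D. Gribanov, I. Shumilov, D. Malyshev, P. Pardalos. On $\Delta$-modular integer linear problems in the canonical form and equivalent problems. *J. Global Optim.* 88 (2024).
12. R. E. Gomory. On the relation between integer and noninteger solutions to linear programs. *Proc. Natl. Acad. Sci. USA* 53 (1965).
13. M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
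14. B. Sturmfels. *Gröbner Bases and Convex Polytopes.* AMS, 1996.
15. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
16. M. Beck, S. Robins. *Computing the Continuous Discretely*, 2nd ed. Springer, 2015.
17. W. Cook, A. M. H. Gerards, A. Schrijver, É. Tardos. Sensitivity theorems in integer linear programming. *Math. Program.* 34 (1986).
18. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34 (2006).
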